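\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,dsfont}
\usepackage{algorithm,algpseudocode,float}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\expit}{\operatorname{expit}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Ktr}{K_{\mathrm{tr}}}
\newcommand{\tb}{\bar\theta}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\indicator}[1]{\mathds{1}\!\left\{#1\right\}}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\allowdisplaybreaks

\title{Herd protection does not add power: \\ optimal randomization for an infectious disease intervention}
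\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When outcomes are contagious, treating whole clusters can make the contrast between trial arms far larger than the effect of the intervention on a single exposure. Individual randomization gives up this amplification, and may suppress the epidemic it needs to observe. We compare the power of randomization designs for an arbitrary contact network, with arbitrary heterogeneity, latency and recovery.
If the intervention acts only on susceptibility, every balanced design and every level-$\alpha$ randomization test has type II error at least $(1-2\alpha)e^{-I}$, where $I$ does not depend on the design. This holds at any efficacy and in any finite population. Bernoulli randomization with a binomial test on the cases attains the exponent $(1-L)I$, where $L$ bounds the cumulative exposure of a subject.
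For small log hazard ratios $\beta$ (susceptibility) and $\gamma$ (infectiousness), no design with $k$ cases has limiting power above $\Phi\{\sqrt{k}\,(|\beta|+|\gamma|)/2-z_\alpha\}$. The bound is sharp, and Bernoulli randomization attains it when $\gamma=0$ and individual exposures are small.
Finally, we find the largest herd effect that is compatible with a given per-exposure efficacy and a given distribution of outbreak sizes in control clusters.
\\[1em]
\noindent\textbf{Keywords}: cluster randomization, contagion, herd immunity, interference, optimal design, stochastic dominance, vaccine
\end{abstract}

\section{Introduction}

A trial of a vaccine may randomize individuals or groups \citep{halloran2010}. For an outcome that is not contagious, randomizing groups usually costs power, because outcomes within a group are correlated. Contagion appears to change the balance. A vaccinated subject in a vaccinated cluster is protected both by the vaccine and by the absence of infectious neighbors, and near the epidemic threshold the second effect can be many times the first. Meanwhile, vaccinating half of every cluster protects the controls and reduces the number of cases. \citet{charvat2009} found that the power of an individually randomized trial can fall as enrollment grows, for this reason.

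The design also determines what a comparison of the arms means. \citet{eck2018} studied the ``direct effect'' of \citet{hudgens2008} in a transmission model with a susceptibility effect $\beta$ and an infectiousness effect $\gamma$. They proved that when $\beta=0$ and $\gamma\neq0$, the direct effect vanishes under Bernoulli randomization, but not under block or cluster randomization. One of the remedies they propose is to use the Bernoulli design. Later work gave conditions under which these effects are identified from infection times \citep{cai2021a,cai2021b}. These results do not say how much power an investigator gives up by choosing Bernoulli randomization.

The evidence on that question comes mainly from simulation. Power under cluster randomization depends strongly on the contact network \citep{staples2015}. In the work closest to ours, \citet{hitchings2018} asked whether indirect protection could make up for the cost of clustering. Across their simulated epidemics, a cluster randomized trial was never more powerful than an individually randomized trial in the same population, although the gap was sometimes small. Optimal designs have been derived for estimating spillover coefficients in regression models \citep{baird2018,borusyak2026}, where the size of the spillover and the variance of the outcome are separate inputs. In an epidemic, one mechanism produces both. Is the finding of Hitchings et al.\ a property of their simulations, or of contagion itself?

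This paper shows that it reflects a general constraint, and that the constraint applies to all designs. For an intervention that acts only on susceptibility, Proposition~\ref{prop:main} gives a finite-sample bound on type II error that is the same for all balanced designs. Bernoulli randomization attains its exponent, with no knowledge of the network, as individual exposures become small. Propositions~\ref{prop:local} and~\ref{prop:sharp} give the sharp power envelope for small effects, and show exactly how much an infectiousness effect can add. Proposition~\ref{prop:herd} gives the sharp bound on the herd effect itself. We know of no earlier optimality result for trial designs that holds over general transmission processes.

Several of our tools come from other fields. Lemma~\ref{lem:mirror} is a counting-process version of the ``cut-and-paste'' property of Hellinger distance in communication complexity \citep{baryossef2004}. Without contagion or an infectiousness effect, Proposition~\ref{prop:local} corresponds to the sample size formula of \citet{schoenfeld1983}. Bounding a response by a fluctuation, as in Corollary~\ref{cor:sqrt}, is familiar in percolation and statistical physics \citep{newman1986,dechant2020}. Proposition~\ref{prop:herd} uses exponential thresholds in the manner of \citet{sellke1983}, and a stopping barrier in the manner of \citet{root1969}. Its last step is analogous to the optimality of likelihood ratio boundaries for a given error spending function \citep{tarima2019}.

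\section{Setting}

We follow $n$ subjects, all initially uninfected, over an interval $[0,\cT]$. They may be grouped into clusters, and transmission between clusters is allowed unless we say otherwise. Let $T_j$ be the infection time of subject $j$, with $T_j=\infty$ if $j$ escapes infection during follow-up. Write $Y_j(t)=\indicator{T_j<t}$ and $Y_j=\indicator{T_j<\infty}$. The number of cases is $K=\sum_jY_j$.

A random element $U$ collects the features of the population that treatment does not change, such as the contact network, frailties, and latent and infectious periods. The \emph{complete outcome} is $\omega=(U,T_1,\ldots,T_n)$.

\subsection{Randomization designs}

A design is a distribution $\pi$ on $\{0,1\}^n$. The allocation $\X$ is drawn from $\pi$ at baseline, independently of $U$. Throughout, \emph{Bernoulli randomization} means that the $X_j$ are independent fair coins.

\begin{defn}[Balanced design]
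A design is balanced if $\pi(\x)=\pi(\one-\x)$ for every allocation $\x$.
\end{defn}

Bernoulli, block, matched-pair and cluster randomization with 1:1 allocation are balanced. So is a two-stage design in which coverages $p$ and $1-p$ are equally likely. The blocks or clusters may be chosen in any way.

\subsection{Tests and power}

\begin{defn}[Randomization test]
A level-$\alpha$ randomization test is a rejection probability $\psi(\x,\omega)\in[0,1]$ such that $\sum_\x\pi(\x)\psi(\x,\omega)\le\alpha$ for every $\omega$.
\end{defn}

Such a test is valid for the null hypothesis that treatment has no effect, whatever the transmission process. Its power is $\E[\psi(\X,\omega)]$, and its type II error is $\eps=1-\E[\psi(\X,\omega)]$. We fix $0<\alpha<1/2$ and write $z_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function.

The definition allows the test to use $U$, the infection times and the true model. Upper bounds on power therefore cover even an analyst with this knowledge. We compare such tests with one that needs only two counts.

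\begin{defn}[Case-count test]
Let $\Ktr=\sum_jX_jY_j$ be the number of treated cases. Under Bernoulli randomization, the case-count test rejects when the Binomial$(K,1/2)$ distribution function evaluated at $\Ktr$ is at most $\alpha$.
\end{defn}

\section{Approach}

To compare designs, we need a model that describes the same population under every allocation. Let the hazard of infection for a susceptible subject $j$ be
\begin{equation}
\lambda_j(t,\x)=e^{\beta x_j}\phi_j(t,\x),\qquad
\phi_j(t,\x)=a_j(t)+\sum_{l\ne j}Y_l(t)\,e^{\gamma x_l}\,c_{lj}(t).
\label{eq:haz}
\end{equation}
The rates $a_j(t)$ and $c_{lj}(t)$ are arbitrary nonnegative measurable functions of $t$, $U$ and the infection history before $t$. They are bounded for each value of $U$, and do not otherwise depend on $\x$. We write $\theta=e^\beta$ for the susceptibility hazard ratio.

The model of \citet{eck2018} is the special case in which these rates are constant in time and $c_{lj}$ factorizes within clusters. Model \eqref{eq:haz} also covers weighted and changing networks, latency, recovery, seasonality, and behavior that responds to the course of the epidemic.

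Define the \emph{cumulative exposure} of subject $j$ by
\[ \Lambda_j=\int_0^{T_j\wedge\cT}\phi_j(t,\x)\dd t . \]
Let $\mu$ be the product of the law of $U$ with $n$ copies of Lebesgue measure on $[0,\cT]$, each given an extra unit mass at $\infty$. By the likelihood formula for counting processes \citep[Section II.7]{andersen1993}, the $\mu$-density of $\omega$ under allocation $\x$ is
\begin{equation}
f_\x(\omega)=\prod_{j=1}^n\{\theta^{x_j}\phi_j(T_j,\x)\}^{Y_j}\exp(-\theta^{x_j}\Lambda_j).
\label{eq:lik}
\end{equation}

We compare every design with a family of reference epidemics. For $u>0$, let $P_u$ be the law of $\omega$ when nobody is treated and all hazards are multiplied by $u$, and let $\E_u$ be its expectation. Its density is
\begin{equation}
p_u=g\,u^Ke^{-u\Lambda},
\label{eq:ref}
\end{equation}
where $g=\prod_j\phi_j(T_j,\zero)^{Y_j}$ and $\Lambda$ is the sum of the $\Lambda_j$ computed at $\x=\zero$. When $\gamma=0$, the quantities $\phi_j$ and $\Lambda_j$ are functions of $\omega$ alone. Their distributions still depend on the allocation, and this dependence is the herd effect.

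\section{Results}

\subsection{Power when the intervention acts on susceptibility}

Suppose $\gamma=0$ and $\beta<0$. Define
\[ \tb=\frac{1+\theta}{2},\qquad \rho=\frac{\sqrt\theta}{\tb}<1,\qquad I=-\log\E_{\tb}\big[\rho^K\big]. \]
The number $I$ depends on the population and on the efficacy, but not on the design. It governs the best achievable type II error.

\begin{prop}[Power at any efficacy]
Suppose $\gamma=0$ and $\beta<0$.
\begin{enumerate}[(a)]
\item Under every balanced design, every level-$\alpha$ randomization test has
\[ \eps\ \ge\ (1-2\alpha)\,e^{-I}. \]
\item Suppose that $\Lambda_j\le L<1$ almost surely for every $j$. Under Bernoulli randomization, the case-count test has
\[ \eps\ \le\ \exp\Big\{-(1-L)I+2\sqrt{CI\log(1/\alpha)}\Big\},\qquad C=\frac{\beta^2}{8\log(1/\rho)}. \]
\end{enumerate}
\label{prop:main}
\end{prop}

\noindent The constant $C$ is below $1.2$ for efficacies up to $90\%$. Both parts refer to the same subjects and the same follow-up. Part (b) therefore already accounts for the cases that a Bernoulli trial loses by protecting its own controls.

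The proof rests on the fact that every allocation is at the same Hellinger distance from its mirror image.

\begin{lem}[Mirror identity]
If $\gamma=0$, then $\sqrt{f_\x f_{\one-\x}}=\rho^Kp_{\tb}$ for every $\x$. This function has integral $e^{-I}$.
\label{lem:mirror}
\end{lem}

\begin{proof}
Each subject is treated in exactly one of $\x$ and $\one-\x$. By \eqref{eq:lik}, $f_\x f_{\one-\x}=g^2\theta^Ke^{-(1+\theta)\Lambda}$. Take the square root and compare with \eqref{eq:ref}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
(a) Write $\psi_\x=\psi(\x,\cdot)$. For $v,w\in[0,1]$ we have $\sqrt{(1-v)(1-w)}\ge1-v-w$. Using balance, the inequality of arithmetic and geometric means, and Lemma~\ref{lem:mirror},
\begin{align*}
\eps&=\sum_\x\pi(\x)\int\frac{(1-\psi_\x)f_\x+(1-\psi_{\one-\x})f_{\one-\x}}{2}\dd\mu\\
&\ge\int\sum_\x\pi(\x)\,(1-\psi_\x-\psi_{\one-\x})\,\rho^Kp_{\tb}\dd\mu
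\ \ge\ (1-2\alpha)e^{-I}.
\end{align*}

(b) Put $\kappa=\log(1/\alpha)$ and fix $0<s\le1-L$. By the inequality of \citet{hoeffding1963}, the test rejects whenever $\Ktr<K/2-\sqrt{K\kappa/2}$. The definition of $C$ gives
\[ |\beta|\sqrt{K\kappa/2}=2\sqrt{K\log(1/\rho)\,C\kappa}\ \le\ sK\log(1/\rho)+C\kappa/s. \]
Hence the indicator of not rejecting is at most $e^{C\kappa/s}\,\theta^{K/2-\Ktr}\rho^{-sK}$. The factor $\theta^{-\Ktr}$ cancels the factors $\theta^{x_jY_j}$ in \eqref{eq:lik}. Averaging over the independent treatments then gives
\begin{equation}
\eps\le e^{C\kappa/s}\int g\,\theta^{K/2}\rho^{-sK}\prod_{j=1}^n\frac{e^{-\Lambda_j}+e^{-\theta\Lambda_j}}{2}\dd\mu.
\label{eq:chernoff}
\end{equation}
We have $\cosh y\le e^{y^2/2}$, $\Lambda_j^2\le L\Lambda_j$, and $(1-\theta)^2/8\le(1-\sqrt\theta)^2/2=\tb-\sqrt\theta$. Therefore
\[ \frac{e^{-\Lambda_j}+e^{-\theta\Lambda_j}}{2}=e^{-\tb\Lambda_j}\cosh\frac{(1-\theta)\Lambda_j}{2}\le\exp\big[-\{(1-L)\tb+L\sqrt\theta\}\Lambda_j\big]. \]
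The integrand in \eqref{eq:chernoff} is thus at most
\[ g\,\theta^{(1-s)K/2}\,\tb^{\,sK}\exp\big[-\{(1-L)\tb+L\sqrt\theta\}\Lambda\big]
=\big(\rho^Kp_{\tb}\big)^{1-L-s}\,\big(p_{\sqrt\theta}\big)^{L}\,\big(p_{\tb}\big)^{s}. \]
Since $p_{\sqrt\theta}$ and $p_{\tb}$ are probability densities, H\"older's inequality yields
\[ \eps\le\exp\{C\kappa/s-(1-L-s)I\}. \]
Choose $s=\sqrt{C\kappa/I}$. If $I=0$, or if this value exceeds $1-L$, the claimed bound is at least one and there is nothing to prove.
\end{proof}

The bounds translate into sample sizes. Suppose the population consists of independent, identically distributed clusters with no transmission between them, and that infection occurs with positive probability. With $N$ clusters, $I=NI_1$, where $I_1>0$ is the value for one cluster. Let $N^*(\eps)$ be the fewest clusters with which some balanced design and some level-$\alpha$ randomization test achieve type II error at most $\eps$. Let $N(\eps)$ be the corresponding number for Bernoulli randomization with a specified test. Following \citet{hodges1956}, define the \emph{efficiency} of the latter procedure as $\liminf_{\eps\to0}N^*(\eps)/N(\eps)$.

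\begin{cor}[Efficiency of Bernoulli randomization]
Suppose $\gamma=0$ and $\beta<0$.
\begin{enumerate}[(a)]
\item If $\Lambda_j\le L<1$ for every $j$, the case-count test has efficiency at least $1-L$.
\item Suppose instead that within a cluster, for every history,
\[ \int_0^\cT a_j\dd t\le\delta,\qquad\int_0^\cT c_{lj}\dd t\le\delta,\qquad\sum_j\int_0^\cT a_j\dd t\le A. \]
Then the case-count test applied to the first $m$ cases of each cluster has efficiency at least $(1-m\delta)(1-\rho^me^A)$, provided both factors are positive.
\item With no condition on exposure, the most powerful randomization test has efficiency one.
\end{enumerate}
\label{cor:eff}
\end{cor}

\noindent Part (b) places no restriction on the reproduction number or the attack rate. With $m=\lceil\sqrt{(A+1)/\delta}\,\rceil$, its bound tends to one as $(A+1)\delta\to0$. Part (c) shows that $I$ is the exact optimal exponent for every cluster model, although the test in that part requires knowledge of the $\Lambda_j$.

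\begin{proof}
(a) Proposition~\ref{prop:main} gives $N^*(\eps)\ge\log\{(1-2\alpha)/\eps\}/I_1$ and $N(\eps)\le\{1+o(1)\}\log(1/\eps)/\{(1-L)I_1\}$.

(b) Set all hazards in a cluster to zero after its $m$th case. This is again a model of the form \eqref{eq:haz}, the data used by the test have the same law, and now $\Lambda_j\le m\delta$. Let $I_1'$ be the exponent for one stopped cluster. Since $\rho^{K\wedge m}\le\rho^K+\rho^m(1-\rho^K)$,
\[ e^{-I_1'}\le e^{-I_1}\{1+\rho^m(e^{I_1}-1)\}. \]
For one cluster, $e^{-I_1}\ge P_{\tb}(K=0)\ge e^{-A}$, so $e^{I_1}-1\le I_1e^{I_1}\le I_1e^A$. Hence $I_1'\ge(1-\rho^me^A)I_1$. Apply Proposition~\ref{prop:main}(b) to the stopped model and Proposition~\ref{prop:main}(a) to the original one.

(c) By \eqref{eq:lik}, the $X_j$ are independent given $\omega$, with log odds $d_j=\beta Y_j+(1-\theta)\Lambda_j$. For $0<s\le1$ let
\[ Z_s=\prod_j\frac{\exp\{sd_j(X_j-1/2)\}}{\cosh(sd_j/2)}. \]
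For fixed $\omega$, the average of $Z_s$ over the design is one. By Markov's inequality, rejecting when $Z_s\ge1/\alpha$ is a level-$\alpha$ randomization test. Its type II error is at most $\alpha^{-1/s}\E[Z_s^{-1/s}]=\alpha^{-1/s}B_s^N$, where
\[ B_s=\E\prod_j\frac{\cosh(sd_j/2)^{1/s}}{\cosh(d_j/2)} \]
and the product is over one cluster. This product is at most one, and converges to $\prod_j1/\cosh(d_j/2)$ as $s\to0$. The marginal density of $\omega$ is $g\prod_j(e^{-\Lambda_j}+\theta^{Y_j}e^{-\theta\Lambda_j})/2$, and multiplying it by the limit gives $\rho^Kp_{\tb}$. By dominated convergence $B_s\to e^{-I_1}$, which matches the bound on $N^*(\eps)$ in (a).
\end{proof}

\subsection{Power when the intervention also acts on infectiousness}

We now hold power away from one and let the effects be small. Consider any sequence of populations obeying \eqref{eq:haz}, indexed by a target number of cases $k\to\infty$, with
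\[ \beta=\beta_0/\sqrt k,\qquad\gamma=\gamma_0/\sqrt k,\qquad(\beta_0,\gamma_0)\ne(0,0). \]
The population need not consist of clusters, and the design need not be balanced.

\begin{prop}[Power envelope over all designs]
Suppose that $K/k\to1$ in probability under some sequence of designs.
\begin{enumerate}[(a)]
\item Under every sequence of designs, $K/k\to1$ in probability, and every sequence of level-$\alpha$ randomization tests satisfies
\[ \limsup\ \text{power}\ \le\ \Phi\Big(\frac{|\beta_0|+|\gamma_0|}{2}-z_\alpha\Big). \]
\item Suppose $\beta_0<0$, and that under Bernoulli randomization the mean cumulative exposure of the cases satisfies $K^{-1}\sum_jY_j\Lambda_j\le\ell+o_p(1)$. Then the case-count test satisfies
\[ \liminf\ \text{power}\ \ge\ \Phi\Big(\frac{(1-\ell)|\beta_0|}{2}-z_\alpha\Big), \]
and its power converges to this value if $\ell=0$.
\end{enumerate}
\label{prop:local}
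\end{prop}

\noindent Thus, to first order, every design needs at least $4(z_\alpha+z_\eps)^2/(|\beta|+|\gamma|)^2$ cases to reach power $1-\eps$. When $\gamma=0$ and $\ell=0$, Bernoulli randomization with the case-count test is asymptotically most powerful among all designs and all randomization tests. When $\gamma\ne0$ the envelope is still sharp, but other designs approach it.

\begin{prop}[Sharpness of the envelope]
For every $0<R<1$ there is a sequence of clustered populations, with $K/k\to1$ in probability and $\max_j\Lambda_j\to0$, in which a randomization test based on case counts has limiting power
\[ \Phi\Big(\frac{|\beta_0|+R|\gamma_0|}{2}-z_\alpha\Big). \]
If $\beta_0\gamma_0\ge0$, the design is cluster randomization. If $\beta_0\gamma_0<0$, the design treats exactly one of two halves of each cluster.
\label{prop:sharp}
\end{prop}

\noindent When exposures are small, the largest factor by which any design can reduce the required number of cases, relative to the Bernoulli case-count test, is therefore $(1+|\gamma/\beta|)^2$.

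We use the following martingale central limit theorem \citep[Theorem II.5.1]{andersen1993}. Suppose that square-integrable martingales start at zero, that their jumps are bounded by constants tending to zero, and that their terminal predictable variations converge in probability to a constant $\nu^2$. Then their terminal values converge in law to $N(0,\nu^2)$.

\begin{proof}[Proof of Proposition~\ref{prop:local}]
(a) Choose integers $k'$ with $k'/k\to1$ and $\Pr(K<k')\to1$ under the given designs. Set all hazards to zero after the $k'$th case. The stopped and original models have the same densities on $\{K<k'\}$. We work in the stopped model, with an arbitrary sequence of designs.

Let $w=|\beta|+|\gamma|$, $u=e^{(\beta+\gamma)/2}$ and $\nu=(|\beta_0|+|\gamma_0|)/2$. Let $Q$ be the law under which $\X\sim\pi$ and $\omega\sim P_u$ are independent. Define
\[ h_j(t)=\frac{\lambda_j(t,\X)}{u\,\phi_j(t,\zero)},\qquad\text{with }0/0=1. \]
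By \eqref{eq:haz}, $uh_j$ is a weighted average of numbers in $\{1,e^\beta,e^\gamma,e^{\beta+\gamma}\}$. Their logarithms lie within $w/2$ of $\log u$, so $|\log h_j|\le w/2$.

Let $N_j$ count the infection of $j$. Let $H_j$ be its $Q$-compensator in the filtration that includes $U$ and $\X$ at time zero. Put
\[ M=\sum_j\int_0^\cT(h_j-1)\dd(N_j-H_j),\qquad V=\sum_j\int_0^\cT(h_j-1)^2\dd H_j. \]
Then $M$ is the terminal value of a $Q$-martingale with predictable variation $V$ and jumps of size $O(w)$. The variable $K-\sum_jH_j(\cT)$ has mean zero and variance $\E_QK\le k'$. Therefore
\[ V\le(e^{w/2}-1)^2\{k'+O_p(\sqrt k)\}=\nu^2+o_p(1). \]
The likelihood ratio $Z$ of the actual trial to $Q$ satisfies
\[ \log Z=M+\sum_j\int_0^\cT(\log h_j-h_j+1)\dd N_j=M-V/2+o_p(1). \]
In the last step, the cubic Taylor remainder is $O(kw^3)$, and $\sum_j\int(h_j-1)^2\dd(N_j-H_j)$ has variance $O(kw^4)$.

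The variation $V$ need not converge, so we pad it. Let $v=(\nu^2-V)_+$. Continue the martingale for one more unit of time as $\sqrt v$ times an independent Brownian motion with terminal value $\zeta$. Set $Z'=Z\exp(\sqrt v\,\zeta-v/2)$, so that $\E_Q[Z'\mid\X,\omega]=Z$. Now $V+v\to\nu^2$ in probability, and the central limit theorem gives
\[ \log Z'\to N(-\nu^2/2,\nu^2)\quad\text{in law under }Q. \]

By Le Cam's first lemma \citep[Lemma 6.4 and Example 6.5]{vaart1998}, this limit implies that the actual trial and $Q$ are mutually contiguous. The law of $\omega$ under $Q$ does not involve the design. Hence, for each $\eta>0$, the event $\{(1-\eta)k<K<k'\}$ has probability tending to one under every sequence of designs, since it does under one of them. This event has the same probability in the stopped and original models, which proves the first claim.

It remains to bound the power of $\psi'=\psi\indicator{K<k'}$, which differs from that of $\psi$ by $o(1)$. Since $\E_Q\psi'\le\alpha$, for every $y>0$ we have
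\[ \E_Q[\psi'Z]=\E_Q[\psi'Z']\le y\alpha+\E_Q(Z'-y)_+=y\alpha+1-\E_Q\min(Z',y). \]
The right side converges to $y\alpha+\E(e^{\nu\zeta-\nu^2/2}-y)_+$. For $y=e^{\nu z_\alpha-\nu^2/2}$, this equals $\Phi(\nu-z_\alpha)$.

(b) Apply \eqref{eq:lik} to the process stopped at the $l$th infection, and let $j$ be the subject infected then. Subject $j$ has not yet exposed anyone, so $x_j$ enters the likelihood only through the factor $\theta^{x_j}\exp(-\theta^{x_j}\Lambda_j)$. Condition on $U$, on the infections up to and including this one, and on the treatments of the earlier cases. The treatment $X_{(l)}$ of the $l$th case then equals one with probability
\[ q_l=\expit\{\beta+(1-\theta)\Lambda_j\},\qquad\expit(y)=\frac{e^y}{1+e^y}. \]
Because $0\le1-\theta\le|\beta|$ and $\expit$ has slope at most $1/4$,
\begin{equation}
\expit(\beta)\le q_l\le\expit(\beta)+|\beta|\Lambda_j/4.
\label{eq:drift}
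\end{equation}
It follows that $\sum_{l\le K}|q_l-1/2|=O_p(\sqrt k)$, and so $k^{-1}\sum_{l\le K}q_l(1-q_l)\to1/4$ in probability. By the central limit theorem, $2k^{-1/2}\sum_{l\le K}(X_{(l)}-q_l)$ converges in law to $N(0,1)$. By \eqref{eq:drift},
\[ 2k^{-1/2}\sum_{l\le K}(q_l-1/2)\le-(1-\ell)|\beta_0|/2+o_p(1), \]
with equality if $\ell=0$. These two sums add to $2k^{-1/2}(\Ktr-K/2)$, and the critical value of the test on this scale is $-z_\alpha+o_p(1)$. The result follows.
\end{proof}

\noindent Proposition~\ref{prop:sharp} is proved by a branching process calculation in Section~\ref{sec:sharp}.

\subsection{The largest herd effect under cluster randomization}

The preceding results suggest that a large herd effect requires highly variable outbreaks. We now make this relation exact. Consider one cluster of $n$ subjects, with no transmission from other clusters. Let $K^0$ and $K^1$ be its outbreak sizes when nobody and when everybody is treated. Under cluster randomization, the cluster average direct effect studied by \citet{eck2018} is $DE=(\E K^1-\E K^0)/n$.

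Suppose $\beta\le0$ and $\beta+\gamma\le0$, not both zero. Let $r=\min(e^\beta,e^{\beta+\gamma})<1$, so that $1-r$ is the larger of the two per-exposure efficacies. For every history,
\begin{equation}
r\lambda_j(t,\zero)\le\lambda_j(t,\one)\le\lambda_j(t,\zero).
\label{eq:sandwich}
\end{equation}

\begin{defn}[Barrier epidemic]
Let $S_k$ be the sum of the first $k$ of a sequence of independent unit exponential variables. For $\bb=(b_0,\ldots,b_{n-1})\in[0,\infty)^n$, put $b_n=0$ and
\[ K(\bb)=\min\{k\ge0:S_{k+1}>b_k\}. \]
\end{defn}

\noindent Informally, $b_k$ is the total exposure available once there have been $k$ cases, and $S_{k+1}$ is the exposure needed to produce one more. Among all processes with the same untreated outbreak size distribution, a barrier epidemic responds most strongly to treatment.

\begin{prop}[Sharp bound on the herd effect]\leavevmode
\begin{enumerate}[(a)]
\item There is a barrier $\bb$, determined by the law of $K^0$, such that $K(\bb)\overset{d}{=}K^0$.
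\item $K^1$ stochastically dominates $K(r\bb)$. In particular, $DE\ge\{\E K(r\bb)-\E K^0\}/n$.
\item There is a model of the form \eqref{eq:haz}, with $e^\beta=r$ and $\gamma=0$, whose untreated and treated outbreak sizes are distributed as $K(\bb)$ and $K(r\bb)$.
\end{enumerate}
\label{prop:herd}
\end{prop}

\noindent Since $\E K(r\bb)$ is nondecreasing in $r$, part (b) can be inverted. The outbreak size distributions in a cluster randomized trial then give a lower bound on $1-r$ that requires no contact data.

For the proof we generate both arms by one algorithm. By \eqref{eq:sandwich}, the functions
\[ \lambda_j'=\frac{\lambda_j(t,\zero)-\lambda_j(t,\one)}{1-r},\qquad\lambda_j''=\frac{\lambda_j(t,\one)-r\lambda_j(t,\zero)}{1-r} \]
are nonnegative. They satisfy $\lambda_j(t,\zero)=\lambda_j'+\lambda_j''$ and $\lambda_j(t,\one)=r\lambda_j'+\lambda_j''$. In Algorithm~\ref{alg:clock}, sums run over the susceptible subjects, and rates are computed as though no further infection occurs.

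\begin{algorithm}[H]
\begin{algorithmic}[0]
\State Draw $U$ and set $t_0\gets0$
\For{$l\gets1,\ldots,n$}
\State Draw an independent unit exponential variable $E_l$
\State $t'\gets\inf\{t\le\cT:\int_{t_{l-1}}^t\sum_j\lambda_j'\ge W_l\}$ \Comment{$\inf\emptyset=\infty$}
\State $t''\gets\inf\{t\le\cT:\int_{t_{l-1}}^t\sum_j\lambda_j''\ge E_l\}$
\State $t_l\gets\min(t',t'')$, and stop if $t_l=\infty$
\State If $t_l=t'$, infect a susceptible $j$ with probability proportional to $\lambda_j'(t_l)$
\State Otherwise, infect a susceptible $j$ with probability proportional to $\lambda_j''(t_l)$
\EndFor
\end{algorithmic}
\caption{An epidemic driven by thresholds $W_1,\ldots,W_n$.}
\label{alg:clock}
\end{algorithm}

\begin{lem}[Common construction]
If the $W_l$ are independent exponential variables of rate $1$, the number $K$ of infections in Algorithm~\ref{alg:clock} has the law of $K^0$. If they have rate $r$, it has the law of $K^1$. The event $\{K\ge k\}$ depends on the thresholds only through $W_1,\ldots,W_k$.
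\label{lem:clock}
\end{lem}

\begin{proof}
Let the thresholds have rate $u$. At each step, the two independent clocks give subject $j$ the cause-specific hazard $u\lambda_j'+\lambda_j''$. This is $\lambda_j(t,\zero)$ for $u=1$ and $\lambda_j(t,\one)$ for $u=r$. The last claim holds because $W_l$ is first used at step $l$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:herd}]
(a) Let $F_k=\Pr(K^0\ge k)$, so $F_0=1$. Suppose $b_0,\ldots,b_{k-1}$ have been chosen so that $\Pr\{K(\bb)\ge k\}=F_k$. If $F_k=0$, set $b_k=0$. Otherwise $F_{k+1}<F_k$, because bounded hazards leave a positive chance of no further infection. The function $b\mapsto\Pr\{K(\bb)\ge k,\ S_{k+1}\le b\}$ rises continuously from $0$ to $F_k$. Let $b_k$ be the smallest $b\ge0$ at which it equals $F_{k+1}$.

(b) Run Algorithm~\ref{alg:clock} with unit-rate thresholds, and construct $K(\bb)$ from $S_k=W_1+\cdots+W_k$, with $S_0=0$. For $s\ge0$ define
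\[ G_k(s)=\Pr(K\ge k,\ S_k\le s),\qquad G_k^*(s)=\Pr\{K(\bb)\ge k,\ S_k\le s\}. \]
Both have total mass $F_k$, and $G_0=G_0^*=1$. By Lemma~\ref{lem:clock}, $W_k$ is independent of the pair $(\indicator{K\ge k-1},S_{k-1})$. Hence
\[ G_k(s)\le\min\Big\{F_k,\ \int_0^sG_{k-1}(s-y)e^{-y}\dd y\Big\}. \]
For the barrier epidemic, $G_k^*(s)=\Pr\{K(\bb)\ge k-1,\ S_k\le s\wedge b_{k-1}\}$, so the same recursion holds with equality. By induction, $G_k\le G_k^*$ for every $k$.

Changing the rate of $W_1,\ldots,W_k$ from $1$ to $r$ multiplies their joint density by $r^ke^{(1-r)S_k}$. This is increasing in $S_k$. Since $G_k\le G_k^*$ and their total masses agree,
\[ \Pr(K^1\ge k)=\int r^ke^{(1-r)s}\dd G_k(s)\ \ge\ \int r^ke^{(1-r)s}\dd G_k^*(s)=\Pr\{K(r\bb)\ge k\}. \]
The last equality holds because dividing all thresholds by $r$ has the same effect as multiplying the barrier by $r$.

(c) Let $\bar b=\max_kb_k$, and let $J(t)=\sum_jY_j(t)$. Take $c_{lj}=0$ and, while $J(t)<n$,
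\[ a_j(t)=\frac{\bar b/\cT}{n-J(t)}\,\indicator{\bar bt/\cT\le b_{J(t)}}. \]
On the time scale $s=\bar bt/\cT$, cases arrive at total rate $1$ without treatment and $r$ with treatment. They stop permanently once $s$ exceeds $b_{J(t)}$. The final sizes are therefore distributed as $K(\bb)$ and $K(r\bb)$.
\end{proof}

For small efficacy, the bound depends only on the dispersion of outbreak sizes.

\begin{cor}[Square-root law]
Suppose $\E K^0>0$, and let $D=\Var(K^0)/\E K^0$. As $r\to1$,
\[ 1-\frac{\E K^1}{\E K^0}\ \le\ (1-r)\sqrt D+O\{(1-r)^2\}, \]
where the remainder depends only on the law of $K^0$.
\label{cor:sqrt}
\end{cor}

\begin{proof}
Use the model in Proposition~\ref{prop:herd}(c), in which $K\le n$ and $\Lambda\le\bar b$. By \eqref{eq:ref}, the likelihood ratio of $P_{e^s}$ to $P_1$ is $\exp\{sK-(e^s-1)\Lambda\}$. Its expectation is one. Differentiating twice at $s=0$ gives $\E_1(K-\Lambda)=0$ and $\E_1(K-\Lambda)^2=\E_1\Lambda=\E_1K$. The smooth function $r\mapsto\E K(r\bb)$ has derivative $\E_1[K(K-\Lambda)]$ at $r=1$. By the Cauchy--Schwarz inequality, this is at most $\sqrt{\Var(K^0)\,\E K^0}$. Apply Taylor's theorem and Proposition~\ref{prop:herd}(b).
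\end{proof}

\subsection{Illustration}

The bounds are explicit in the branching limit of a Reed--Frost epidemic in a large cluster. Let an untreated cluster receive a Poisson$(a)$ number of introductions, and let each case infect a Poisson$(R)$ number of others. Take $\gamma=0$. Then $I_1=\tb a(1-y)$, where $y\in(0,1)$ solves $y=\rho e^{-\tb R(1-y)}$.

Suppose $R=1.5$ and $\theta=0.25$. Under cluster randomization, $58\%$ of introductions into control clusters cause a major outbreak, and none do in treated clusters. Under Bernoulli randomization the reproduction number is $\tb R=0.94$, so there are no major outbreaks at all. This appears to be an ideal setting for cluster randomization. Yet no balanced design has an exponent above $I_1\approx0.31a$ per cluster, and the treatments of the cases in the Bernoulli trial's minor outbreaks attain it.

For $R<1$, the outbreak size is $K(\bb)$ with $b_k=a+Rk$. Its mean is $a/(1-R)$, and $D=(1-R)^{-2}$. If control outbreak sizes have this distribution, then whatever mechanism produced them, the large-cluster form of Proposition~\ref{prop:herd} is
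\[ \frac{\E K^1}{\E K^0}\ \ge\ \frac{r}{r+(1-r)\sqrt D}. \]
For example, if $D=25$, a $75\%$ reduction in cases requires a per-exposure efficacy of at least $37.5\%$.

\section{Discussion}

A power calculation for a cluster randomized trial usually takes the effect size and the design effect as separate inputs. Under contagion they are linked. A case prevented by the vaccine and a case that fails to occur by chance have the same consequences for everyone else, so transmission amplifies both. If it multiplies a small effect by some factor, Corollary~\ref{cor:sqrt} shows that the variance-to-mean ratio of outbreak size is at least the square of that factor. A calculation that assumes more amplification than this is inconsistent with every model of the form \eqref{eq:haz}.

\citet{eck2018} gave a reason to prefer Bernoulli randomization on grounds of validity. For an intervention that acts on susceptibility, our results show that it is also asymptotically optimal for power. They account for both parts of the finding of \citet{hitchings2018}. Cluster randomization cannot exceed the envelope that individual randomization attains, and by Proposition~\ref{prop:sharp} with $\gamma_0=0$, it can tie.

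The results also identify three circumstances in which another design can do better than the Bernoulli case-count test.
\begin{enumerate}
\item \emph{The intervention changes infectiousness.} For small effects the gain is at most $(1+|\gamma/\beta|)^2$. This is a factor of four when the two effects are equal, and is unbounded for a purely transmission-blocking vaccine.
\item \emph{Exposure is concentrated.} If the first case in a household infects everyone else regardless of treatment, the later cases add noise to the count and no signal. The quantities $L$, $\delta$ and $\ell$ control this loss.
\item \emph{Infections are missed.} Our $K$ counts every infection in the randomized population. If only a fraction is recorded, the upper bounds on power remain valid, but the case-count test no longer attains them.
\end{enumerate}

We have not shown that Bernoulli randomization has the highest power at every fixed sample size and efficacy. Proposition~\ref{prop:main} holds in finite samples, but its two bounds agree only in their leading exponent, and it concerns balanced designs. Proposition~\ref{prop:local} covers all designs at conventional levels of power, but only for small effects. The model assumes constant multiplicative effects and a single infection per subject. Finally, our criterion is power to detect an effect. When the aim is to measure the benefit of vaccinating a whole community, cluster randomization estimates it directly, and Proposition~\ref{prop:herd} says what the result implies about protection per exposure.

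\section{Proof of Proposition~\ref{prop:sharp}}
\label{sec:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $m=1/(1-R)$ and $N=\lfloor(k-k^{2/3})/(2m)\rfloor$. Take $N$ independent clusters, each made of two groups of $N^2$ subjects. Divide the follow-up period into $N$ equal generations. In the first generation, each group receives total exogenous exposure $1$. In the generation after their infection, each case $l$ delivers total exposure $Re^{\gamma x_l}$ to the other group of the cluster. Exposure is delivered at a constant rate and shared equally among the current susceptibles of the receiving group. Transmission in a cluster stops at its $N$th case.

This model has the form \eqref{eq:haz}, and $\Lambda_j\le(1+NRe^{|\gamma|})/(N^2-N)\to0$. Until it is stopped, each cluster follows a two-type Poisson branching process. For large $k$ the offspring means are bounded away from one, so the total progeny has uniformly exponential tails. With probability tending to one, no cluster reaches $N$ cases or has a case in generation $N$. We may therefore calculate with the unstopped branching processes.

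Let $\sigma=1$ if $\beta_0\gamma_0\ge0$, and $\sigma=-1$ otherwise. Toss an independent fair coin $Z_i\in\{0,1\}$ for cluster $i$. Its first group receives treatment $x_1=Z_i$. Its second group receives $x_2=Z_i$ if $\sigma=1$, and $x_2=1-Z_i$ if $\sigma=-1$. Let $J_1$ and $J_2$ be the case counts in the two groups, and put $\Delta_i=J_1+\sigma J_2$.

First suppose $\beta=\gamma=0$. Each count has mean $m$. Summing over generations shows that $J_1-1-RJ_2$ and $J_2-1-RJ_1$ are terminal values of orthogonal martingales, each with variance $m$. The first plus $\sigma$ times the second equals $(1-\sigma R)\Delta_i-(1+\sigma)$. Hence
\[ \Var(\Delta_i)=\tau^2:=\frac{2m}{(1-\sigma R)^2}. \]
Along our sequence of effects, the variance converges to $\tau^2$ and the fourth moments remain bounded.

For general effects, the means $m_1$ and $m_2$ of the two counts given $Z_i$ satisfy $m_1=e^{\beta x_1}(1+Re^{\gamma x_2}m_2)$, and the same equation with the indices exchanged. Expanding about zero gives
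\[ m_1-m=m(\beta x_1+R\gamma x_2)+R(m_2-m)+O(1/k), \]
and symmetrically for $m_2-m$. Adding the first equation to $\sigma$ times the second,
\[ \E[\Delta_i\mid Z_i]-(1+\sigma)m=\frac{m(\beta+\sigma R\gamma)(x_1+\sigma x_2)}{1-\sigma R}+O(1/k). \]
In both designs, $x_1+\sigma x_2$ increases by $2$ when $Z_i$ changes from $0$ to $1$. Consider the statistic
\[ S=\frac{1}{\tau\sqrt N}\sum_{i=1}^N(2Z_i-1)\{\Delta_i-(1+\sigma)m\}. \]
Its mean is $(\beta+\sigma R\gamma)\sqrt{2mN}/2+o(1)$. By Lyapunov's theorem, $S$ converges in law to a normal variable with variance one and mean $(\beta_0+\sigma R\gamma_0)/2$. By the choice of $\sigma$, this mean has absolute value $(|\beta_0|+R|\gamma_0|)/2$.

Now redraw the coins with the $\Delta_i$ held fixed. The resulting distribution of $S$ converges in probability to $N(0,1)$, because $N^{-1}\sum_i\{\Delta_i-(1+\sigma)m\}^2\to\tau^2$ and $\max_i|\Delta_i|/\sqrt N\to0$ in probability. The one-sided randomization test based on $S$, in the direction of its limiting mean, therefore has the stated limiting power. Finally, $K=2mN+O_p(\sqrt k)$, so $K/k\to1$ in probability.
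\end{proof}

\end{document}
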